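# Nearly Tight Bounds on the Number of Policy Evaluations in Average-reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an average-reward Markov decision process (MDP) whose deterministic policies all mix within $\tau$ steps. We determine, up to a factor $\log\tau$, how many policy evaluations are needed to find an $\epsilon$-optimal policy. Natural policy gradient with slowly increasing step sizes needs $O(\tau\log\tau\cdot\log(1/\epsilon))$ evaluations, whatever the numbers of states and actions and whatever the stationary distributions. The bound requires no smoothness of the update. It also holds for greedy updates on averaged action values, for regularized objectives, and under small evaluation errors. Conversely, every deterministic algorithm needs $\Omega(\tau\log(1/\epsilon))$ exact evaluations. For a constant step size $\eta$ of any magnitude, we prove a rate of $O((\ln|\mathcal A|/\eta+\tau\log\tau)/k)$, which is tight up to the same logarithm.

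## 1 Introduction

Policy-based methods solve an MDP by repeatedly evaluating a policy and using its action values to choose the next one. Policy iteration, natural policy gradient (NPG) [8] and actor-critic methods all have this form. We study how many evaluations such a method needs.

For discounted MDPs with horizon $H=1/(1-\gamma)$ these methods are well understood. With values scaled to $[0,1]$, NPG with any constant step size $\eta$ has error $O((\ln|\mathcal A|/\eta+H)/k)$ after $k$ evaluations [1]. With increasing step sizes it needs $O(H\log(1/\epsilon))$ evaluations, and no policy mirror descent method does better [7].

NPG was introduced for the average-reward criterion, where less is known. The mixing time is the natural counterpart of $H$. However, the best published linear rate we know of is governed by the mismatch $\chi=\sup_k\|\nu_{\pi^\star}/\nu_{\pi_k}\|_\infty$ between stationary distributions, and controlling this mismatch is described there as a central difficulty [2]. It can be arbitrarily large even if every policy mixes in one step.

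We show that the number of evaluations is nearly linear in the mixing time and does not depend on $\chi$. We also prove a lower bound that applies to arbitrary algorithms based on policy evaluation.

### 1.1 Problem Setup

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$ and rewards $r$. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$, and $P_\pi$ is its transition matrix. To include regularized objectives, we allow continuous penalties $\phi_s:\Delta(\mathcal A)\to\mathbb R$ and put
$$r_\pi(s)=\langle r(s,\cdot),\pi(s)\rangle-\phi_s(\pi(s)).$$
The standard problem has $\phi=0$. We assume that $r_\pi(s)\in[0,1]$ for all $\pi$ and $s$.

**Assumption 1.** There is an integer $\tau\ge1$ such that, for every deterministic policy $\pi$, any two rows of $P_\pi^\tau$ are within total variation distance $1/2$.

We verify the following facts after Lemma 1. Each policy has a unique stationary distribution $\nu_\pi$ and a gain $g^\pi=\nu_\pi r_\pi$. It also has a bias $h^\pi$, unique up to an additive constant, that satisfies $g^\pi+h^\pi=T_\pi h^\pi$, where $T_\pi h=r_\pi+P_\pi h$. With $Th=\max_\pi T_\pi h$, the optimal gain satisfies $g^\star+h^\star=Th^\star$ for some vector $h^\star$. A policy is *$\epsilon$-optimal* if $g^\star-g^\pi\le\epsilon$.

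The action values of $\pi$ are $Q^\pi=r+Ph^\pi$. An *evaluation of $\pi$ with error $\xi$* returns a table $\widehat Q$ such that, for each $s$, the entries of $\widehat Q(s,\cdot)-Q^\pi(s,\cdot)$ lie in an interval of length $\xi$. It is *exact* if $\xi=0$. Algorithms learn about the MDP only through evaluations.

We analyze dual averaging. Fix positive step sizes $\eta_k$ and a continuous function $\psi$ on $\Delta(\mathcal A)$, and let $\Lambda=\max\psi-\min\psi$. Writing $\widehat Q_i$ for the evaluation of $\pi_i$, choose
$$\pi_k(s)\in\arg\max_{\mu\in\Delta(\mathcal A)}\Big\{\sum_{i<k}\eta_i\big(\langle\widehat Q_i(s,\cdot),\mu\rangle-\phi_s(\mu)\big)-\psi(\mu)\Big\},\tag{1}$$
with ties broken arbitrarily. Two cases with $\phi=0$ are of particular interest.

- If $\psi$ is the negative entropy, then $\Lambda=\ln|\mathcal A|$ and (1) is NPG: $\pi_0$ is uniform and $\pi_{k+1}\propto\pi_k\exp(\eta_k\widehat Q_k)$.
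- If $\psi=0$, then $\Lambda=0$ and $\pi_k$ is greedy for a weighted average of the past action values.

### 1.2 Results

Write $g_k$ and $h_k$ for the gain and bias of $\pi_k$. The upper bounds all use Assumption 1, and the instances in the lower bounds satisfy it with $\phi=0$.

**Theorem 1.** There are absolute constants $C_0$ and $C$ such that the following holds. Let $L\ge C_0\tau\log(2\tau)$ and $\eta_k=\eta_02^{k/L}$, where $\eta_0\ge\Lambda/(2L)$. If all evaluations have error $\xi$, then for every $k\ge0$,
$$\max\Big\{g^\star-g_k,\ \frac{\operatorname{sp}(h_k-h^\star)}{\tau}\Big\}\le C\big(2^{-k/(2L)}+\xi\,\tau\log L\big).$$

Hence $O(\tau\log(2\tau)\log(2/\epsilon))$ evaluations with error of order $\epsilon/(\tau\log 2\tau)$ yield an $\epsilon$-optimal policy. The next theorem requires no knowledge of $\tau$.

**Theorem 2.** With exact evaluations and any constant step size $\eta>0$,
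$$\sum_{k=0}^\infty(g^\star-g_k)\le C\Big(\frac\Lambda\eta+\tau\log(2\tau)\Big).$$
The gains are nondecreasing, so $g^\star-g_k$ is at most the right side divided by $k+1$.

Both theorems are optimal up to the factor $\log(2\tau)$.

**Theorem 3.** Let $\tau\ge2$, and consider any algorithm that outputs a policy after $K$ evaluations.

1. If the algorithm is deterministic, its output has suboptimality at least $\frac12(1-1/\tau)^{K+1}$ on some MDP with $2K+4$ states and $2K+2$ actions, even with exact evaluations.
2. If it is randomized and evaluations may have error $\xi$, for any fixed $\xi>0$, the same bound holds with probability at least $1/2$ on some MDP with $2K+4$ states and sufficiently many actions.

Thus $\Omega(\tau\log(1/\epsilon))$ evaluations are necessary for $\epsilon\le1/8$.

**Theorem 4.** For all $\tau\ge2$, $|\mathcal A|\ge5$, $\eta>0$ and $k\ge1$, there is a three-state MDP on which exact NPG with constant step size $\eta$ has
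$$g^\star-g_k\ge c\min\Big\{1,\frac{\ln|\mathcal A|/\eta+\tau}{k}\Big\}.$$

### 1.3 Approach

The usual analysis of NPG bounds its error by the sum of the one-step improvements made at each state. In a discounted MDP this sum telescopes, because the value vectors increase and are bounded. Bias vectors are defined only up to constants. We can choose the constants so that $h_0\le h_1\le\cdots$, but the sequence may then grow without bound.

This can happen on three states. Arrange them in a cycle, with a forward action of reward $1$ and a backward action of reward $0$. Each action moves with probability $1/2$ and otherwise stays put, so $\tau=1$. Let $\sigma_j$ move backward only at state $j$. It has gain $1/2$ and bias $(h(j),h(j-1),h(j+1))=(0,1,2)$. The policy $\sigma_{j-1}$ is greedy for this bias, with a tie at $j-1$. Policy iteration with arbitrarily small evaluation errors can therefore cycle forever, although $g^\star=1$.

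We show that averaging prevents this growth. The proof has three steps.

1. Under (1), the current policy has nonnegative cumulative advantage over every suffix of the past. This makes differences of block averages of past biases nearly harmonic for the current policy.
2. Comparison with a discounted problem of horizon $O(\tau)$ shows that a nearly harmonic function concentrates under the stationary distribution. If it is nearly harmonic for two policies, it concentrates around the same value under both. This takes the place of a change of measure, which would cost a factor $\chi$.
3. We merge blocks dyadically and track medians. Each scale costs $O(\tau)$ times the total increase in gain.

For the lower bound, we give each state of a chain a twin whose behavior does not depend on the action. An adversary sets the twin to imitate the queried policy, so each evaluation reveals only one link of the chain.

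### 1.4 Previous Work

| Criterion | Method | Evaluations | Effect of error $\xi$ |
|---|---|---|---|
| Discounted | Policy mirror descent [7] | $O(H\log(1/\epsilon))$ | $O(H\xi)$ |
| Average | Exponential weights [4] | $\mathrm{poly}(\tau)\ln\lvert\mathcal A\rvert/\epsilon^2$ | |
| Average | Approximate policy iteration [12] | $\widetilde O(1/\nu_{\min})$ | $O(\xi/\nu_{\min})$ |
| Average | Policy mirror descent [2] | $O(\chi\log(1/\epsilon))$ | $O(\chi\xi)$ |
| Average | **Theorem 1** | $O(\tau\log\tau\log(1/\epsilon))$ | $O(\xi\tau\log\tau)$ |
| Average | **Lower bound, Theorem 3** | $\Omega(\tau\log(1/\epsilon))$ | |

*Table 1. Bounds for $\epsilon$-optimality. Here $\nu_{\min}$ is the least stationary probability over all policies and states. The bound of [4] uses a stronger mixing assumption than ours.*

**Discounted MDPs.** Theorem 2 is the counterpart of the result of Agarwal et al. [1]. Geometrically increasing step sizes were analyzed by Xiao [15], and entropy-regularized NPG by Cen et al. [3]. Johnson et al. [7] proved a lower bound for policy mirror descent using a chain of states. Our proof of Theorem 3 also applies to discounted MDPs, where it extends their conclusion to all deterministic algorithms. Acting greedily on averaged action values appears in [14].

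**Average-reward MDPs.** Arda and Eryilmaz [2] is the closest work. Li, Wu and Lan [11] and Murthy and Srikant [13] gave earlier rates for mirror descent methods, and Lee and Ryu [10] treat multichain MDPs. The rates faster than $1/\sqrt k$ in these papers have constants that depend on stationary distributions. Murthy, Moharrami and Srikant [12] bounded the error of approximate policy iteration in terms of $\nu_{\min}$.

Zurek and Chen [16] showed that $O(\tau\log(1/\epsilon))$ applications of the Bellman operator suffice. Their method applies the operator to vectors of its own choosing, which a policy evaluation does not allow. Our results concern policy-based methods and do not give a faster planner for a known model.

**Techniques.** For deterministic policies, Lemma 1 is a form of the comparison between discounted and average values due to Jin and Sidford [6, Lemma 2]. We also use their device of adding restarts to a discounted instance. The passage from deterministic to randomized policies, and the bound on bias error by Bellman residual, have counterparts in [16]. Lemma 4 combines the nonnegativity of the regret of follow-the-regularized-leader [5] with the be-the-leader inequality [9]. The truncation in Lemma 3 is a standard device for Poincaré inequalities. We prove all of these in the form we need.

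### 1.5 Notation

We write $\operatorname{sp}(f)=\max f-\min f$, $\|f\|=\max|f|$ and $\nu f=\sum_s\nu(s)f(s)$. Vector inequalities are entrywise, and scalars are identified with constant vectors. We abbreviate $P_{\pi_k}$ and $\nu_{\pi_k}$ to $P_k$ and $\nu_k$, and set $\kappa=2\tau$. The logarithm $\log$ has base two. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Upper Bound

We first derive the consequences of mixing that we need. We then reduce Theorems 1 and 2 to a bound on the growth of the biases, and prove that bound. Step sizes are nondecreasing throughout.

### 2.1 Comparison with Discounted Values

For $\gamma\in[0,1)$ let $R_{\pi,\gamma}=(1-\gamma)(I-\gamma P_\pi)^{-1}$. This is a stochastic matrix, and it preserves every stationary distribution of $P_\pi$.

**Lemma 1.** For every policy $\pi$ and vector $f$,
$$\operatorname{sp}(R_{\pi,\gamma}f)\le(1-\gamma)\kappa\operatorname{sp}(f)\qquad\text{and}\qquad\operatorname{sp}(f)\le\kappa\operatorname{sp}(f-P_\pi f).$$

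*Proof.* If $\pi$ is deterministic, Assumption 1 gives $\operatorname{sp}(P_\pi^tf)\le2^{-\lfloor t/\tau\rfloor}\operatorname{sp}(f)$. Summing over $t$ proves the first inequality.

For general $\pi$, draw a deterministic policy $\sigma$ by sampling $\sigma(s)\sim\pi(s)$ independently across states. Determinants are multilinear in the rows, so Cramer's rule gives
$$R_{\pi,\gamma}f=\frac{\mathbb E[\det(I-\gamma P_\sigma)\,R_{\sigma,\gamma}f]}{\mathbb E[\det(I-\gamma P_\sigma)]}.$$
Each determinant is positive, since it equals $1$ at $\gamma=0$ and never vanishes on $[0,1)$. The first inequality now follows from convexity of the span.

For the second inequality, apply the first to $f-\gamma P_\pi f$, divide by $1-\gamma$, and let $\gamma\to1$. ∎

The second inequality shows that the kernel of $I-P_\pi$ consists of the constants. Hence $\nu_\pi$ is unique, $h^\pi$ exists, and $\operatorname{sp}(h^\pi)\le\kappa$. By the first inequality, the optimal discounted value $V_\gamma$ has span at most $\kappa$. Fix a state $s_0$. Any limit point of $\big((1-\gamma)V_\gamma(s_0),\,V_\gamma-V_\gamma(s_0)\big)$ as $\gamma\to1$ solves $g^\star+h^\star=Th^\star$ with $\operatorname{sp}(h^\star)\le\kappa$. Averaging this equation against stationary distributions shows that $g^\star$ is the optimal gain.

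Assumption 1 enters the upper bounds only through Lemma 1. The next two lemmas apply it to truncated functions.

**Lemma 2.** Suppose that $\min f=0$ and $P_\pi f\le f+\delta$, where $\delta\ge0$. If $\nu_\pi\{f\ge b\}\ge1/2$, then $b\le16\kappa\delta$.

*Proof.* Assume $b>0$. Let $\bar f=\min(f,b)$, and let $R=R_{\pi,\gamma}$ with $1-\gamma=1/(4\kappa)$. Concavity gives $P_\pi\bar f\le\bar f+\delta$, so $P_\pi^t\bar f\le\bar f+t\delta$. At a state where $f=0$ we therefore have $R\bar f\le4\kappa\delta$. Lemma 1 gives $\operatorname{sp}(R\bar f)\le b/4$. Thus
$$b/2\le\nu_\pi\bar f=\nu_\pi R\bar f\le4\kappa\delta+b/4.\qquad∎$$

Define the *defect* of $f$ under $\pi$ as $\operatorname{def}_\pi(f)=\nu_\pi|f-P_\pi f|$.

**Lemma 3.** Suppose that $f$ has defect at most $\delta$ under both $\pi$ and $\pi'$. If $\nu_\pi\{f\le a\}\ge1/2$, then
$$\nu_{\pi'}\{f>a+128\kappa\delta\}<1/8.$$

*Proof.* It suffices to show that $b-a\le128\kappa\delta$ whenever $b>a$ and $\nu_{\pi'}\{f\ge b\}\ge1/8$. Put $\nu=(\nu_\pi+\nu_{\pi'})/2$ and
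$$\sigma(s)=\frac{\nu_\pi(s)\pi(s)+\nu_{\pi'}(s)\pi'(s)}{2\nu(s)},$$
with $\sigma(s)$ arbitrary where $\nu(s)=0$. Then $\nu$ is stationary for $\sigma$, and $\operatorname{def}_\sigma(f)\le\delta$ by the triangle inequality. The sets $\{f\le a\}$ and $\{f\ge b\}$ both have $\nu$-measure at least $1/16$.

Let $w=f-P_\sigma f$. Since $\nu w=0$, we have $\nu w_+\le\delta/2$. For every real $t$, Jensen's inequality gives
$$(f-t)_+-P_\sigma(f-t)_+\le(f-t)_+-(P_\sigma f-t)_+\le w_+.$$
The left side has mean zero under $\nu$, so $\operatorname{def}_\sigma((f-t)_+)\le\delta$. Hence $\bar f=(f-a)_+-(f-b)_+$ has defect at most $2\delta$ under $\sigma$.

Take $R=R_{\sigma,\gamma}$ with $1-\gamma=1/(2\kappa)$. The identity $I-R=\frac{\gamma}{1-\gamma}R(I-P_\sigma)$ gives
$$\nu|\bar f-R\bar f|\le4\kappa\delta.$$
On the other hand, $\bar f$ equals $0$ on $\{f\le a\}$ and $b-a$ on $\{f\ge b\}$, while $\operatorname{sp}(R\bar f)\le(b-a)/2$ by Lemma 1. The minima of $|\bar f-R\bar f|$ over these two sets therefore sum to at least $(b-a)/2$. So $(b-a)/32\le4\kappa\delta$. ∎

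### 2.2 From Growth of the Biases to Suboptimality

Let $A_i^\pi=T_\pi h_i-h_i-g_i$ be the advantage of $\pi$ at iteration $i$. The Poisson equation for $\pi_l$ gives
$$A_i^{\pi_l}=g_l-g_i+(I-P_l)(h_l-h_i).\tag{2}$$

**Lemma 4.** For all $j\le l$, all $k$ and every policy $\pi$,
$$\sum_{i=j}^{l-1}\eta_i(A_i^{\pi_l}+\xi)\ge0,\qquad\sum_{i<k}\eta_iA_i^\pi\le\Lambda+\sum_{i<k}\eta_i(A_i^{\pi_{i+1}}+\xi).$$

*Proof.* Fix a state and omit it from the notation. Let $f_i(\mu)=\langle\widehat Q_i,\mu\rangle-\phi(\mu)$. For any two policies, $f_i(\pi)-f_i(\pi')$ is within $\xi$ of $A_i^\pi-A_i^{\pi'}$. Also $A_i^{\pi_i}=0$.

Let $\Phi_k$ be the maximum in (1). Then
$$\sum_{i=j}^{l-1}\eta_if_i(\pi_i)\le\Phi_l-\Phi_j\le\sum_{i=j}^{l-1}\eta_if_i(\pi_l).$$
The left inequality follows by substituting $\pi_i$ into the objective that defines $\Phi_{i+1}$. The right one follows by substituting $\pi_l$ into the objective that defines $\Phi_j$. Together they prove the first claim.

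For the second claim, use $\Phi_0=-\min\psi$ and apply the right inequality to single steps:
$$\sum_{i<k}\eta_if_i(\pi)\le\Phi_k+\psi(\pi)\le\Lambda+\sum_{i<k}\eta_if_i(\pi_{i+1}).\qquad∎$$

From now on, choose the additive constants in the biases so that $d_k=h_{k+1}-h_k$ has **minimum zero**. Define
$$G_k=g_k+2k\xi,\qquad\delta_k=G_{k+1}-G_k,\qquad u_k=h_k+G_k.$$
Lemma 4 gives $A_k^{\pi_{k+1}}\ge-\xi$. Averaging (2) against $\nu_{k+1}$ then shows that $\delta_k\ge\xi$. So $G_k$, $h_k$ and $u_k$ are all nondecreasing. Equation (2) also gives
$$P_{k+1}d_k\le d_k+\delta_k,\qquad A_k^{\pi_{k+1}}+\xi\le u_{k+1}-u_k\le2\kappa+1+2\xi,\tag{3}$$
where we used $0\le d_k\le2\kappa$. For $k\ge1$ put
$$\Theta_k=\sum_{i<k}\eta_i,\qquad\omega_k=\frac1{\Theta_k}\Big(\Lambda+\Big\|\sum_{i<k}\eta_i(u_{i+1}-u_i)\Big\|\Big).$$
Note that $\omega_k\ge\xi$. Let $e_k=\operatorname{sp}(h_k-h^\star)$, which is always at most $2\kappa$.

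**Lemma 5.** For $k\ge1$,
$$\sum_{i<k}\eta_i(g^\star-g_i)\le\Theta_k\omega_k,\qquad g^\star-g_k\le2\omega_k,\qquad e_k\le4\kappa\omega_k.$$

*Proof.* Let $\bar g$ and $\bar h$ be the $\eta$-weighted averages of $g_i$ and $h_i$ over $i<k$. Each $T_\pi$ is affine, so Lemma 4 and (3) give
$$-\omega_k\le T_{\pi_k}\bar h-\bar h-\bar g\le T\bar h-\bar h-\bar g\le\omega_k.$$
Since $\nu_\pi(T_\pi\bar h-\bar h)=g^\pi$ for every $\pi$, we obtain $g^\star\le\bar g+\omega_k$ and $g_k\ge\bar g-\omega_k$. This proves the first two claims.

The vector $(I-P_k)(h_k-\bar h)=T_{\pi_k}\bar h-\bar h-g_k$ has span at most $2\omega_k$. Next, let $\pi^\star$ and $\pi'$ be greedy for $h^\star$ and $\bar h$ respectively. Then
$$P_{\pi^\star}(\bar h-h^\star)\le T\bar h-Th^\star\le P_{\pi'}(\bar h-h^\star).$$
So the middle term equals $P_\sigma(\bar h-h^\star)$ for a statewise mixture $\sigma$ of the two policies. Thus $(I-P_\sigma)(\bar h-h^\star)=\bar h-T\bar h+g^\star$ also has span at most $2\omega_k$. Applying Lemma 1 to $h_k-\bar h$ and to $\bar h-h^\star$ proves the third claim. ∎

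### 2.3 Bounding the Growth

Consider the difference between the averages of the bias over two consecutive blocks of length $m$:
$$D_{m,j}=\frac1m\sum_{i=j}^{j+m-1}(h_{i+m}-h_i)\ge0.$$
These vectors satisfy
$$D_{1,j}=d_j,\qquad D_{2m,j}=\tfrac12D_{m,j}+D_{m,j+m}+\tfrac12D_{m,j+2m}.\tag{4}$$
We first show that they have small defect under the policies that follow them.

**Lemma 6.** If $j+2m-1\le l\le j+4m-1$ and $\eta_l\le2\eta_j$, then
$$\operatorname{def}_{\pi_l}(D_{m,j})\le64(G_l-G_j).$$

*Proof.* Put $\Gamma=G_l-G_j$, which is at least $\xi$ because $l>j$. Define
$$F_i=A_i^{\pi_l}+\xi\quad(j\le i\le l),\qquad E_t=\sum_{i=t}^l\eta_iF_i\quad(j\le t\le l+1).$$
Lemma 4 and $F_l=\xi$ give $E_t\ge0$. By (2), $\nu_lF_i=g_l-g_i+\xi\le\Gamma$. Hence
$$\nu_l|E_t|=\nu_lE_t\le8m\eta_j\Gamma.$$
For $j\le a<b\le l+1$, summation by parts gives
$$\sum_{i=a}^{b-1}F_i=\frac{E_a}{\eta_a}-\sum_{a<i<b}\Big(\frac1{\eta_{i-1}}-\frac1{\eta_i}\Big)E_i-\frac{E_b}{\eta_{b-1}}.$$
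The absolute values of the coefficients sum to $2/\eta_a\le2/\eta_j$. Each such block sum therefore has $L^1(\nu_l)$ norm at most $16m\Gamma$.

Let $Y=\frac1m\sum_{i=j}^{j+m-1}(F_i-F_{i+m})$, so that $\nu_l|Y|\le32\Gamma$. By (2), $Y$ differs from $(I-P_l)D_{m,j}$ by a constant. Averaging against $\nu_l$ identifies the constant and gives $(I-P_l)D_{m,j}=Y-\nu_lY$. The claim follows. ∎

The next lemma is the main step of the proof.

**Lemma 7.** If $n$ is a power of two and $\eta_{t+2n-1}\le2\eta_t$, then
$$\min_sD_{n,t}(s)\le2^{15}\kappa\log(2n)\,(G_{t+2n-1}-G_t).$$

*Proof.* Let $x_{m,j}$ be the least $x$ with $\nu_{j+2m-1}\{D_{m,j}\le x\}\ge1/2$. It is a median, and $x_{m,j}\ge\min D_{m,j}\ge0$. Lemma 2 and (3) give
$$x_{1,j}\le16\kappa\delta_j.\tag{5}$$

Now suppose that $t\le j$ and $l:=j+4m-1\le t+2n-1$. Put $\Gamma=G_l-G_j$, and let $j'\in\{j,j+m,j+2m\}$. By Lemma 6, $D_{m,j'}$ has defect at most $64\Gamma$ under both $\pi_{j'+2m-1}$ and $\pi_l$. Lemma 3 yields
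$$\nu_l\{D_{m,j'}>x_{m,j'}+2^{13}\kappa\Gamma\}<1/8.$$
With $\nu_l$-probability more than $1/2$, none of these three events occurs. By (4),
$$x_{2m,j}\le\tfrac12x_{m,j}+x_{m,j+m}+\tfrac12x_{m,j+2m}+2^{14}\kappa\,(G_{j+4m-1}-G_j).\tag{6}$$

For $m=1,2,4,\dots,n$, let $X_m$ be the sum of $x_{m,j}$ over $j=t,t+m,\dots,t+2n-2m$. Sum (6) over the indices that appear in $X_{2m}$. Each term of $X_m$ receives total weight at most one, and the intervals $[j,j+4m-1]$ cover each point at most twice. Therefore
$$X_{2m}\le X_m+2^{15}\kappa\,(G_{t+2n-1}-G_t).$$
By (5), $X_1\le16\kappa(G_{t+2n-1}-G_t)$. Since $X_n=x_{n,t}$, the lemma follows. ∎

**Lemma 8.** Let $n\ge1$ and $N\ge2$ be powers of two.

(a) If $t\ge n$ and $\eta_{t+2n}\le2\eta_{t-n}$, then
$$\|u_{t+n}-u_t\|\le C\kappa\log(2n)(G_{t+2n}-G_{t-n})+4\max_{t-n\le i<t+2n}e_i.$$

(b) If $\eta_{2N}\le2\eta_0$, then $\|u_N-u_0\|\le C\kappa(1+N\xi)\log N$.

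*Proof.* Since the biases are nondecreasing,
$$0\le h_{t+n}-h_t\le\frac1n\sum_{i=t-n}^{t-1}(h_{i+2n}-h_i)=D_{n,t-n}+D_{n,t}.$$
Lemma 7 bounds the minimum of each vector on the right, and each has span at most $2\max_ie_i$. Adding $G_{t+n}-G_t$ proves (a).

Whenever $\eta_{5n}\le2\eta_n$, applying (a) with $t=2n$ and $t=3n$ gives
$$\|u_{4n}-u_{2n}\|\le C\kappa\log(2n)(G_{5n}-G_n)+8\max_{n\le i<5n}e_i.\tag{7}$$
To prove (b), sum (7) over the powers of two $n\le N/4$. The intervals $[n,5n]$ cover each point at most three times. Also $G_{2N}-G_0\le1+4N\xi$ and $e_i\le2\kappa$. The remaining term $u_2-u_0$ is bounded by (3). ∎

### 2.4 Upper Bound Proofs

Lemma 5 bounds the error by the growth of $u_k$, and Lemma 8 bounds this growth by the error. Both theorems come from combining the two.

*Proof of Theorem 1.* We may assume $\xi>0$. Exact evaluations have error $\xi$ for every $\xi>0$, so that case follows by letting $\xi\to0$.

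Let $n$ be the power of two in $(L/8,L/4]$, and put
$$q=2^{n/L}\in(2^{1/8},2^{1/4}],\qquad\rho=\frac{\kappa\log(2n)}n,\qquad\zeta=\xi\kappa\log(2n).$$
Taking $C_0$ large makes $\rho$ smaller than any prescribed constant. Define
$$y_j=\frac{\|u_{(j+1)n}-u_{jn}\|}n,\qquad M=\sup_{j\ge1}\ \max_{jn\le k<(j+1)n}\frac{\omega_k}{q^{-j/2}+\zeta}.$$
The number $M$ is finite, because $\zeta>0$ and $\omega_k$ is bounded by (3).

For $j\ge2$, apply Lemma 8(a) with $t=jn$. Its hypothesis holds because $q^3\le2$. By Lemma 5,
$$G_{(j+2)n}-G_{(j-1)n}\le2\omega_{(j-1)n}+6n\xi\qquad\text{and}\qquad e_i\le4\kappa\omega_i.$$
This gives $y_j\le C\rho M(q^{-j/2}+\zeta)+C\zeta$. For $j\le1$, Lemma 8(b) with $N=2n$ gives $y_j\le C(\rho+\zeta)$. Hence, for all $j\ge0$,
$$y_j\le C(1+\rho M)(q^{-j/2}+\zeta).$$

If $j\ge1$ and $jn\le k<(j+1)n$, then $\Theta_k\ge n\eta_0q^{j-1}$. Since $\Lambda\le16n\eta_0$,
$$\omega_k\le16q^{1-j}+q^2\sum_{i=0}^jq^{i-j}y_i\le C(1+\rho M)(q^{-j/2}+\zeta).$$
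Thus $M\le C(1+\rho M)$, with $C$ independent of $C_0$. Choose $C_0$ so that $C\rho\le1/2$. Then $M\le2C$, and Lemma 5 proves the theorem for $k\ge n$. For $k<n$ it follows from $g^\star-g_k\le1$ and $e_k\le2\kappa$. ∎

*Proof of Theorem 2.* Here $G_k=g_k$ is nondecreasing, and Lemma 5 gives
$$\sum_{i<k}(g^\star-g_i)\le k\omega_k=\Lambda/\eta+\|u_k-u_0\|.$$
It remains to bound $\|u_k-u_0\|$ uniformly in $k$.

Lemma 8(b) gives the preliminary estimate $\omega_k\le(\Lambda/\eta+C\kappa\log(2k))/k$. Substituting it into (7) by way of Lemma 5, we get
$$\|u_{4n}-u_{2n}\|\le\frac{C\kappa\log(2n)}n\Big(\frac\Lambda\eta+\kappa\log(2n)\Big).$$
Let $N$ be the least power of two with $N\ge\kappa^2$. The sum of these bounds over the powers of two $n\ge N/2$ is at most
$$\frac{C\kappa\log N}N\Big(\frac\Lambda\eta+\kappa\log N\Big)\le C\Big(\frac\Lambda\eta+\kappa\Big).$$
Finally, $\|u_N-u_0\|\le C\kappa\log\kappa$ by Lemma 8(b). ∎

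Theorem 1 also gives an average-reward counterpart of the linear rate in [3].

**Corollary 1.** Let $r$ take values in $[0,1]$, and add to the reward $\lambda>0$ times the entropy of the policy. Starting from the uniform policy, run
$$\pi_{k+1}\propto\pi_k^{1-\alpha}\exp(\alpha Q^{\pi_k}/\lambda),\qquad0<\alpha\le\frac{c}{\tau\log(2\tau)}.$$
Then the regularized gains satisfy $g^\star-g_k\le C(1+\lambda\ln|\mathcal A|)(1-\alpha)^{k/2}$.

*Proof.* Divide $r$ and $\lambda$ by $1+\lambda\ln|\mathcal A|$. This leaves the iterates unchanged and puts $r_\pi$ in $[0,1]$. Let $\phi_s$ and $\psi$ both be the rescaled $\lambda$ times the negative entropy, so that $\Lambda\le1$. Take $\eta_k=\alpha(1-\alpha)^{-k-1}$. Then $1+\Theta_k=(1-\alpha)^{-k}$, and (1) is the stated update. Theorem 1 applies with $2^{-1/L}=1-\alpha$, since $\eta_0=2^{1/L}-1\ge1/(2L)$. ∎

## 3 Lower Bound

We prove Theorem 3 here and Theorem 4 in Appendix A. Throughout, $\gamma=1-1/\tau$.

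### 3.1 Restarts and the Hard Instances

Given a kernel $P'$ and a start state $s_0$, let $P$ follow $P'$ with probability $\gamma$ and otherwise return to $s_0$. Two copies of the chain can be coupled to restart together, so Assumption 1 holds because $\gamma^\tau\le1/2$.

Let $V^\pi=(I-\gamma P'_\pi)^{-1}r_\pi$. Substitution in the Poisson equation gives
$$h^\pi=V^\pi,\qquad g^\pi=V^\pi(s_0)/\tau,\qquad Q^\pi=r+\gamma P'V^\pi+g^\pi.$$
We may therefore work with the discounted action values $r+\gamma P'V^\pi$.

Let $n=K+1$. The states are $x_0,\dots,x_n$ and $y_0,\dots,y_n$, and $s_0=x_n$. The reward is $1$ at $x_0$ and $0$ elsewhere. The kernel $P'$ has parameters $a_m\in\mathcal A$ and $p_m\in[0,1]$ for $1\le m\le n$:

- The states $x_0$ and $y_0$ are absorbing.
- At $x_m$, action $a_m$ leads to $x_{m-1}$, and every other action leads to $y_{m-1}$.
- At $y_m$, every action leads to $x_{m-1}$ with probability $p_m$ and to $y_{m-1}$ otherwise.

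The gain of a policy is $\gamma^n$ times its probability of reaching $x_0$ under $P'$. So $g^\star=\gamma^n$, and a union bound gives
$$g^\star-g^\pi\ge\gamma^n/2\quad\text{if }\ \pi(a_n\mid x_n)\le\tfrac1{2n}\ \text{ and all }p_m\le\tfrac1{2n}.\tag{8}$$

### 3.2 Lower Bound Proofs

*Proof of Theorem 3.* Let $\pi^1,\dots,\pi^K$ be the evaluated policies, and let $\pi^n$ be the output.

*Deterministic algorithms.* Take $|\mathcal A|=2n$. When the algorithm produces $\pi^m$, let $a_m$ be a least likely action of $\pi^m$ at $x_m$, and set $p_m=\pi^m(a_m\mid x_m)\le1/(2n)$.

Under $\pi^m$, the states $x_m$ and $y_m$ now have the same transitions. They therefore have a common value $v$, which is determined by the parameters chosen so far. For $j>m$, every action at $x_j$ or $y_j$ has discounted value $\gamma^{j-m}v$, whatever the remaining parameters are.

Thus $g^{\pi^m}$, $h^{\pi^m}$ and $Q^{\pi^m}$ can all be revealed exactly before the later parameters are chosen. Every answer is correct for the final instance, and (8) applies to $\pi^n$.

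*Randomized algorithms.* Let $\beta=\min\{1/(2n),\xi/\tau\}$ and $|\mathcal A|\ge2n/\beta$. Set every $p_m=0$, and draw the $a_m$ independently and uniformly.

Consider the run in which query $m$ is answered by the discounted action values of $\pi^m$, with the entries at $x_j$ replaced by zero for all $j>m$. This answer depends only on $\pi^m$ and $a_1,\dots,a_m$. Hence $\pi^m$ is independent of $a_m$, and $\mathbb E\,\pi^m(a_m\mid x_m)=1/|\mathcal A|$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $\pi^m(a_m\mid x_m)\le\beta$ for all $m\le n$.

On this event $V^{\pi^m}(x_j)\le\beta\tau\le\xi$ for all $j\ge m$. So every answer is a valid evaluation, and (8) applies to the output. Let the actual evaluation return the answer above when it is valid, and the exact values otherwise. The two runs coincide on the event. Averaging over the $a_m$ gives a fixed instance. ∎

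## 4 Discussion

Up to a factor $\log(2\tau)$, the mixing time plays the same role for dual averaging as the horizon does in discounted MDPs. We leave two questions open.

**The remaining logarithm.** Lemma 7 pays once for each scale between a single iteration and about $\tau$ iterations. We do not know whether an instance can force this cost at every scale, or whether another algorithm needs only $O(\tau\log(1/\epsilon))$ evaluations.

**Randomization with exact values.** Our lower bound for randomized algorithms uses a positive evaluation error, although it may be arbitrarily small. Removing it would require an instance whose structure stays hidden from the exact values of a random policy.

## References

1. A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.
2. E. Arda, A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.
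3. S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
4. E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
5. E. Gofer, Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.
6. Y. Jin, A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021. arXiv:2106.07046.
7. E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.
8. S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
9. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
10. J. Lee, E. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.
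11. T. Li, F. Wu, G. Lan. Stochastic first-order methods for average-reward Markov decision processes. *Mathematics of Operations Research*, 2024.
12. Y. Murthy, M. Moharrami, R. Srikant. Performance bounds for policy-based average reward reinforcement learning algorithms. arXiv:2302.01450, 2023.
13. Y. Murthy, R. Srikant. On the convergence of natural policy gradient and mirror descent-like policy methods for average-reward MDPs. *CDC*, 2023.
14. N. Vieillard, B. Scherrer, O. Pietquin, M. Geist. Momentum in reinforcement learning. *AISTATS*, 2020.
15. L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.
16. M. Zurek, Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A Lower Bound for Constant Step Sizes

*Proof of Theorem 4.* Put
$$m=\Big\lfloor\frac{|\mathcal A|-1}2\Big\rfloor\ge2,\qquad\beta=\min\Big\{\frac12,\ \frac{(\ln m)/\eta+\tau/24}{2k}\Big\}.$$
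We use the restart construction of Section 3.1. Under $P'$ there are two absorbing states, with rewards $1/2$ and $0$. The start state $s_0$ has three kinds of actions:

- One action stays at $s_0$ and pays $1/2+\beta$.
- Each of $m$ actions moves to the first absorbing state and pays $1/2$.
- The remaining actions move to the second absorbing state and pay $0$.

The optimal gain is $1/2+\beta$. Let $U_i=V^{\pi_i}(s_0)-\tau/2$. The three kinds of actions have discounted values $\tau/2+\beta+\gamma U_i$, $\tau/2$ and $0$. If $p_i$ and $p_i'$ are the total probabilities that $\pi_i$ gives to the first and third kinds, then
$$U_i=\frac{p_i\beta-p_i'\tau/2}{1-\gamma p_i}.$$
Initially $p_0\le1/3\le p_0'$, so $U_0\le1/6-\tau/6\le-\tau/12$ and $\gamma U_0\le-\tau/24$.

Under $\pi_j$, the log-ratio between the probability of the first action and that of any action of the second kind is
$$z_j=\eta\sum_{i<j}(\beta+\gamma U_i).$$
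Whenever $z_i\le\ln m$, we have $p_i\le1/2$ and hence $U_i\le\beta$. Starting from $z_0=0$, induction gives
$$z_j\le\eta(2\beta j-\tau/24)\le\ln m\qquad\text{for }1\le j\le k.$$
Therefore $g^\star-g_k=\beta-U_k/\tau\ge\beta/2$. The theorem follows because $|\mathcal A|\le2m+2\le m^3$. ∎
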